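# A Randomized Distributed Algorithm for Shortest Paths with Nonnegative Integer Lengths of Any Magnitude

Claude

*Autonomous unpublished manuscript*

We give a randomized distributed algorithm for exact shortest paths in digraphs with nonnegative integer lengths. We assume that links carry messages both ways and that a message can hold one distance. In a network with $n$ nodes and diameter $D$, the algorithm finds all distances from $\sigma$ sources in $\tilde O(\sqrt{n\sigma}+\sqrt n\,D^{1/4}+D)$ rounds, however large the lengths are. It rests on an exact limited search: in $\tilde O(\sigma+k)$ rounds we find every distance from the sources that is attained by a path of at most $k$ edges.

## 1. INTRODUCTION

Ullman and Yannakakis [21] showed how to assemble long paths from short searches started at random nodes, and asked whether their method extends to arbitrary edge lengths. Klein and Subramanian [13] gave a partial answer. Having no efficient exact limited search, they used an approximate one and recovered exact distances by scaling. Scaling treats the bits of the lengths one after another, so it multiplies the running time by the number of bits.

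The fastest distributed algorithms for single-source shortest paths descend from this method and share its limitation. They are fast only when the lengths are short numbers.

In this paper we remove that limitation in the distributed setting. We give an exact limited search whose duration does not depend on the magnitude of the lengths. Each node sends only polylogarithmically more bits than it takes to write down one distance.

We use the CONGEST model in its version for arbitrary lengths [1, 6]. The input is a digraph $G$ on $n$ nodes with nonnegative integer lengths. Its underlying undirected graph is the communication network, which is connected and has unweighted diameter $D$. Each node has an $O(\log n)$-bit name and knows its incident edges and their lengths. All nodes know $n$ and an integer $B\ge\log n$ such that the sum of the lengths is less than $2^B$.

In one round a node may send one message of $O(B)$ bits to its neighbors. We send the same message to all of them. Local computation is free. The usual CONGEST model is the case $B=\Theta(\log n)$.

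The notation $\tilde O$ hides powers of $\log n$, **and nothing that depends on $B$**. "With high probability" means with probability $1-n^{-c}$, for any prescribed constant $c$.

**THEOREM 1.1.** *In the model above, let $\sigma$ sources and a limit $k\le n$ be given, with $\sigma$ and $k$ known to all nodes. There is a randomized algorithm that takes $\tilde O(\sigma+k)$ rounds and gives each node $v$ an estimate $d(s,v)$ for each source $s$. With high probability, every estimate satisfies $d(s,v)\ge \operatorname{dist}(s,v)$, and equality holds whenever some shortest $s$-to-$v$ path has at most $k$ edges.*

**THEOREM 1.2.** *In the model above, there is a randomized algorithm that, with high probability, gives every node its exact distance from each of $\sigma$ sources in*
$$\tilde O\big(\sqrt{n\sigma}+\sqrt n\,D^{1/4}+D\big)$$
*rounds.*

Theorem 1.1 is optimal up to logarithmic factors. A path of $k$ edges takes $k$ rounds to traverse, and $\sigma$ unrelated distances may have to cross a single link. A bound of this form was known for unweighted graphs [15] and for approximate distances [18]. For exact distances, Bellman–Ford takes $O(\sigma k)$ rounds. We know of no published $\tilde O(\sigma+k)$ bound even for $B=\Theta(\log n)$.

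For one source, the best earlier bound we know that is independent of the lengths is Elkin's $\tilde O(n^{5/6}+n^{2/3}D^{1/3})$, for undirected graphs [6]. Theorem 1.2 improves this to $\tilde O(\sqrt n\,D^{1/4}+D)$ and allows directed graphs. When $D$ is polylogarithmic, the exponent falls from $5/6$ to the optimal $1/2$.

For $\sigma=n$, Theorem 1.2 recovers the $\tilde O(n)$ all-pairs bound of Bernstein and Nanongkai [1]. Whenever $\sigma\ge\min\{\sqrt D,n^{1/3}\}$, our bound is $\tilde O(\sqrt{n\sigma}+D)$. This matches the lower bound that Manoharan and Ramachandran [16] prove for $B=\Theta(\log n)$.

### 1.1. Related Work

For polynomially bounded lengths, scaling has given a series of single-source algorithms [7, 8]. Chechik and Mukhtar [4] reached $\tilde O(\sqrt n\,D^{1/4}+D)$ rounds. Cao and Fineman [3] and Rozhoň et al. [19] reached $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$. For such lengths and intermediate $D$, the last bound is better than ours. Ghaffari and Trygub [9] give an exact algorithm with polylogarithmic congestion, which takes $\tilde O(n)$ rounds. All of these bounds grow with $B$.

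We borrow several ideas.

- The rounding of lengths is from [13], and the sampling of nodes is from [21]. Our second level of sampling follows [4].
- Tolerating a small violation on each edge is standard in cost scaling [11]. Using prices computed on smaller subgraphs to solve larger ones is a central idea of Bernstein, Nanongkai, and Wulff-Nilsen [2]. Giving up a little slack in each of several stages resembles the smoothing in [19].
- Sending the leading digits of a number before the rest are known is the principle of on-line arithmetic.
- Pruning searches in random batches goes back to Cohen's least-element lists [5], and appears in the filtered broadcast of [1].
- Scheduling by random delays is due to Leighton, Maggs, and Rao [14], and was applied to limited searches in [18].

## 2. BACKGROUND AND OVERVIEW

The *length* of a path is the sum of its edge lengths, and its *size* is its number of edges. *Edges* are directed, and *links* are their undirected versions. We delete self-loops and assume that $n$ exceeds a suitable constant.

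A *word* is $w=\lceil\log(nB)\rceil$ bits. In designing a single search we count *steps* instead of rounds. In one step a node may announce any number of words to its neighbors, or stay silent. We account separately for the total that it announces. Most of the paper is devoted to the following result.

**THEOREM 2.1.** *Let a digraph have at most $n$ nodes, nonnegative integer lengths, and a source $s$. Let $k\le n$, $B\ge \log n$, $M=2^B$, and $\delta(v)=\min\{\operatorname{dist}(s,v),M\}$. Suppose each node knows these parameters, the name of $s$, its neighbors, and the lengths of its incoming edges.*

*There is a randomized procedure that takes $O(k\log^6 n)$ steps and computes integers $d(v)$ with $\delta(v)\le d(v)\le M$. With high probability, each node announces $O(B\log^6 n)$ bits in all, and $d(v)=\delta(v)$ whenever some shortest $s$-to-$v$ path has size at most $k$.*

### 2.1. Labels and Errors

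Each node keeps a label $y(v)\ge\delta(v)$. Initially $y(s)=0$ and every other label is $M$. Labels only decrease. A node announces each decrease, so its neighbors always know its label exactly. Labels are long numbers, but each decrease will have few significant bits.

The *error* of $v$ is $e(v)=y(v)-\delta(v)$. We often use the inequality
$$\delta(v)\le\delta(u)+\ell(uv)\qquad\text{for every edge }uv. \tag{1}$$

For each node with $\delta(v)<M$ that has a shortest path of size at most $k$, fix one such path and call it a *target path*. Equality holds in (1) along a target path. It suffices to bring the errors on target paths below $1$ and to output $d(v)=\lfloor y(v)\rfloor$.

### 2.2. Very Long Numbers

When $B$ is large, a truncated form of Bellman–Ford is enough.

**LEMMA 2.2.** *Theorem 2.1 holds if $B>k$.*

*Proof.* Let $\beta=\lceil B/k\rceil+3$ and $\epsilon=2^{1-\beta}$. In each step, node $v$ computes the amount $g\ge0$ by which Bellman–Ford would lower its label. It rounds $g$ down to its $\beta$ leading bits, lowers its label by the rounded amount, and announces that amount.

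By (1), $g\le e(v)$, and rounding loses at most $\epsilon g$. On a target path $v_0v_1\cdots$, the new error of $v_i$ is therefore at most
$$e(v_{i-1})+\epsilon\, e(v_i).$$
By induction, $e(v_i)\le M\epsilon^{-i}(2\epsilon)^t$ after $t$ steps. For $t=3k$ this is at most $M(8\epsilon^2)^k<1$.

Each announcement takes $O(\beta+w)$ bits, for a total of $O(B+kw)$. Since $k\log B\le B+k\log k$, this total is $O(B\log n)$. ∎

### 2.3. The Plan

In Lemma 2.2, early nodes of a path refine their low-order bits while later nodes are still learning their high-order bits. We want the same overlap when $B\le k$, but a node can no longer afford to speak in every step.

We therefore use $O(B)$ *phases*, each of which advances
$$K=\lceil k/B\rceil$$
edges at once. A phase may take $\tilde O(K)$ steps, but a node may announce only $\tilde O(1)$ words during it. There are two obstacles.

First, the nodes should speak in the order used by Dijkstra's algorithm, so that they seldom correct themselves. This requires prices under which the edge costs are positive. The current labels do not provide such prices, and the actual distances span too many levels. We build prices on a short sequence of growing subgraphs, adding a small surcharge to every edge at each stage.

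Second, errors at different nodes have different magnitudes, and nobody knows them. We search at all $O(B)$ scales, arranged so that each node speaks in only a few of the searches.

## 3. REDUCING THE ERRORS

In this section $B\le k$, so $w=O(\log n)$. We describe one phase, during which the labels $y$ stay fixed.

Let $b=O(\log^2 n)$ be the number of ranks used in Section 3.1. Let $H$ be the least power of $2$ with $H\ge4K(b+1)$. The set of *scales* is
$$\Gamma=\{2^i/H:\ -3B\le i\le 3B\}.$$
Every label will be a multiple of the smallest scale $\gamma_0$.

### 3.1. The Procedure RANK

Say that a link $uv$ *spans* a number $\theta$ if $\theta$ lies in the closed interval with endpoints $y(u)$ and $y(v)$.

We would like to split the nodes recursively by label, as quicksort does. However, we cannot afford to distribute the label of a pivot. The following lemma achieves the same effect with short announcements.

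**LEMMA 3.1.** *There is a procedure RANK that takes $O(K\log^4 n)$ steps and $O(\log^2 n)$ words per node. It either discards each link or gives it a rank in $\{1,\dots,b\}$, so that the following hold.*

(A) *For each $j$ and each connected component formed by the links of rank at most $j$, there are two numbers such that every rank-$j$ link of the component spans one of them.*

(B) *For any fixed set of at most $K$ links, the probability that none is discarded is at least $1/2$.*

(C) *The nodes are partitioned into regions, each with a known spanning tree of depth $O(K\log^2 n)$, and each ranked link lies within a region.*

*Proof.* A *$\lambda$-cell* is an interval $[\,i2^\lambda\gamma_0,(i+1)2^\lambda\gamma_0)$ with $i$ an integer. The *level* $\operatorname{lev}(u,v)$ is the least integer $\lambda\ge0$ such that $y(u)$ and $y(v)$ lie in one $\lambda$-cell. Levels satisfy
$$\operatorname{lev}(u,v)\le\max\{\operatorname{lev}(u,p),\operatorname{lev}(p,v)\}.$$
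They are $O(B)$, and hence less than $2^a$ for $a=2\lceil\log n\rceil$. Both ends of a link know its level.

Let $R=\Theta(K\log^2 n)$, with a sufficiently large constant. We use the random-shift clustering of Miller, Peng, and Xu [17]. It partitions a graph into clusters spanned by trees of depth at most $R$, and separates the ends of any given link with probability $O(\log n/R)$. It consists of one breadth-first search with random starting times, so it takes $O(R)$ steps and $O(1)$ words per node.

Let $F$ be the set of links that have been neither ranked nor discarded. Perform the following iteration $O(\log n)$ times.

1. Cluster $F$ and discard the links between clusters.
2. In each cluster, use its tree to select a uniformly random *pivot* $p$. Also distribute independent uniform integers $\rho_1,\dots,\rho_a\in[2R,3R]$. Give each node the integer interval $I(v)=[0,2^a-1]$. Set $\kappa(p)=0$, and $\kappa(v)=\infty$ for the other nodes.
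3. For $i=1,\dots,a$, do the following.
   - Let $\tau(v)$ be the largest integer in the lower half of $I(v)$.
   - Starting from all nodes with $\kappa(v)\le\tau(v)$, search breadth-first to depth $\rho_i$, using links of $F$ of level at most $\tau$.
   - Reached nodes replace $I(v)$ by its lower half. The others replace it by its upper half.
   - For each link $uv\in F$ with $u$ reached and $v$ not reached, set
   $$\kappa(v):=\min\{\kappa(v),\max\{\tau,\operatorname{lev}(u,v)\}\}.$$
   Discard this link if its level is at most $\tau$, and rank it otherwise.
4. Now $I(v)$ is a single integer $\lambda(v)$. Rank every link $uv\in F$ of level at least $\lambda(v)$.

Discard any links that remain after the last iteration.

The two ends of a link of $F$ always have the same interval. Thus $\tau$ and $\lambda$ are constant on each component of $F$. There are $b=O(\log^2 n)$ occasions on which links are ranked. Links ranked on the first occasion get rank $b$, those on the second get rank $b-1$, and so on.

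The resource bounds follow by counting the breadth-first searches. The clusters of the first iteration are the regions in (C).

To prove (A), note that the procedure maintains
$$\operatorname{lev}(p,v)\le\kappa(v)\qquad\text{and}\qquad \operatorname{lev}(p,v)\le\max I(v),$$
because every reached node has its label in the $\tau$-cell of $y(p)$. A link ranked in item 3 has one end in this cell and the other outside it. It therefore spans one of the cell's two endpoints.

A link ranked in item 4 has both ends in the $\lambda$-cell of $y(p)$, and so has level exactly $\lambda$. It spans the midpoint of that cell if $\lambda\ge1$, and spans $y(p)$ if $\lambda=0$.

Finally, a component of the links of rank at most $j$ lies within one component of $F$ as it was just before the occasion that assigned rank $j$. This proves (A).

For (B), we first show that the clusters shrink. Fix a node $v$ whose current cluster $C$ has at least two nodes. After item 1, let $N_\mu$ be the set of nodes joined to $v$ by a path of at most $2R$ links of $F$, all of level at most $\mu$.

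The next cluster of $v$ lies within $2R$ links of $v$. Hence, if $|N_\mu|\le|C|/2$ for all $\mu$, that cluster has at most $|C|/2$ nodes. Otherwise let $\mu$ be least with $|N_\mu|>|C|/2$. With probability at least $1/2$ the pivot lies in $N_\mu$. We claim that then $\lambda(v)\le\mu$.

As long as $\max I(v)>\mu$, we maintain two facts. First, $\min I(v)\le\mu$. Second, $F$ contains a path to $v$ of at most $2R$ links, all of level at most $\mu$, whose first node has $\kappa\le\mu$. Both facts hold initially. Consider one search in item 3.

- If $\tau\ge\mu$, the search reaches the whole path. The path stays in $F$, and $v$ keeps the lower half of its interval.
- If $\tau<\mu$ and $v$ is reached, then $\max I(v)$ drops below $\mu$.
- If $\tau<\mu$ and $v$ is not reached, then $\min I(v)$ becomes $\tau+1\le\mu$. Keep the part of the path after its last reached node, or the whole path if no node was reached. This part stays in $F$, and its first node has $\kappa\le\mu$.

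The claim follows. After item 4, every link in the component of $v$ has level less than $\mu$. The next cluster of $v$ is therefore contained in $N_{\mu-1}$, or is $\{v\}$ if $\mu=0$.

Thus each iteration at least halves the cluster of $v$ with probability at least $1/2$. With high probability all clusters become single nodes, and no links remain at the end.

It remains to count the other discards. A given link is discarded in item 1 with probability $O(\log n/R)$. It is discarded by a search in item 3 only if $\rho_i$ equals the search distance of its nearer end, which has probability at most $1/R$. The total is $O(\log^2 n/R)$ per link. Property (B) follows from the choice of $R$. ∎

### 3.2. The Procedure SEARCH

Fix a ranking, a scale $\gamma$, and a set of *retired* nodes. The procedure SEARCH$(\gamma)$ finds integers $x(v)\in[0,H]$ such that $y(v)$ may safely be lowered by $\gamma x(v)$.

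Define the rounded net length of an edge by
$$r(uv)=\big\lceil(\ell(uv)+y(u)-y(v))/\gamma\big\rceil .$$
Let $E_j$ be the set of edges whose link has rank at most $j$ and whose head is not retired. The *stage-$j$ constraint* of an edge is
$$x(v)\ \ge\ \min\{H,\ x(u)-r(uv)-j\}. \tag{2}$$
The term $j$ is the surcharge. To *relax* the edge is to raise $x(v)$, if necessary, to the right side of (2).

Let $x_0=0$. For $j=1,\dots,b$, let $x_j$ be the least function that is at least $x_{j-1}$ and satisfies (2) on $E_j$. It is obtained from $x_{j-1}$ by relaxing edges of $E_j$, in any order, until nothing changes. The output of SEARCH is $x_b$.

**PROPOSITION 3.2.** *We have $\gamma x_b(v)\le e(v)$ for all $v$. Retiring more nodes cannot increase $x_b$.*

*Proof.* By (1), the nonnegative function $e/\gamma$ satisfies every constraint (2), so it bounds each $x_j$. Retiring nodes only removes constraints. ∎

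**LEMMA 3.3.** *Let $u_0\cdots u_q$ be a subpath of a target path, with $q\le K$. Suppose its edges are in $E_b$ and its nodes have errors at most $H\gamma$. Then*
$$e(u_q)-\gamma x_b(u_q)\le e(u_0)+H\gamma/4 .$$

*Proof.* Put $e'=e-\gamma x_b\ge0$. If $x_b(u_i)=H$, then $e'(u_i)=0$. Otherwise (2) gives
$$x_b(u_i)\ge x_b(u_{i-1})-r(u_{i-1}u_i)-b.$$
Since (1) holds with equality on the path, this implies $e'(u_i)\le e'(u_{i-1})+(b+1)\gamma$. Now sum along the path and use $K(b+1)\le H/4$. ∎

We compute $x_j$ from $x_{j-1}$ by a constant number of *sweeps*. A sweep is a form of Dijkstra's algorithm with prices.

**LEMMA 3.4.** *Let $E'\subseteq E_j$, and let $x$ be the current function, with values known to neighbors. Suppose each node has an integer price $\pi(v)\in[0,8H]$ such that*
$$\pi(v)\ge\pi(u)-r(uv)-j+1\qquad\text{for all }uv\in E'\text{ with }x(v)<H. \tag{3}$$
*Then $9H+1$ steps of relaxations suffice to establish (2) on $E'$. Each node speaks at most once, and only if its value rises.*

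*Proof.* Let $z(v)\le H$ be the value that $v$ would obtain by relaxing its incoming edges in $E'$. Call $v$ *pending* if $z(v)>x(v)$, and call $\pi(v)-z(v)$ its *key*. For $t=-H,\dots,8H$, each pending node with key $t$ sets $x(v):=z(v)$ and announces this value.

We claim that before step $t$ every pending node has key at least $t$. This holds initially. Suppose an announcement by $u$ in step $t$ raises $z(v)$. Then $x(v)<H$, and (3) shows that the new key of $v$ is at least
$$\pi(v)-x(u)+r(uv)+j\ \ge\ \pi(u)-x(u)+1=t+1 .$$
Every other node that is still pending already had key greater than $t$. This proves the claim.

No key exceeds $8H$, so no node is pending at the end. Keys never increase, so no node speaks twice. ∎

Two kinds of prices satisfy (3).

A *guided sweep* takes $E'=E_{j-1}$ and $\pi=x_{j-1}$, where $E_0$ is empty. If $x(v)<H$ then $x_{j-1}(v)<H$, and (3) is exactly the constraint of stage $j-1$. This is why the surcharge grows from one stage to the next.

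A *window sweep* has an offset $o\in\{0,4H\}$. Put $f(v)=\lfloor y(v)/\gamma\rfloor+o$ and $\pi(v)=f(v)\bmod 8H$. Let $E'$ consist of the edges of $E_j$ whose ends have the same value of $\lfloor f/(8H)\rfloor$. Since lengths are nonnegative, $r(uv)\ge f(u)-f(v)$, and (3) follows. Any set of nodes whose labels lie in an interval of length $2H\gamma$ falls in a single window for at least one of the two offsets.

Stage $j$ of SEARCH repeats the following **five** times: a guided sweep, the two window sweeps, and one simultaneous relaxation of all edges of $E_j$. A node speaks only when its value rises.

**LEMMA 3.5.** *SEARCH computes $x_b$ in $O(bH)$ steps. A node announces $O(b)$ words if $x_b(v)>0$, and is silent otherwise.*

*Proof.* The resource bounds follow from Lemma 3.4. Stage $j$ performs only relaxations, so $x\le x_j$ throughout it. We must show that $x(v)$ reaches $x_j(v)$.

Trace back a sequence of relaxations that produces $x_j(v)$. This gives a walk $v_0\cdots v_q=v$ in $E_j$ and values $z_i\in[0,H]$ with
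$$z_0=x_{j-1}(v_0),\qquad z_i=\min\{H,\ z_{i-1}-r(v_{i-1}v_i)-j\},\qquad z_q=x_j(v).$$
Put $\alpha_i=y(v_i)-\gamma z_i$. The definition of $r$ gives
$$\alpha_i\ge\alpha_{i-1}+\ell(v_{i-1}v_i)\ge\alpha_{i-1},\qquad \alpha_i\le y(v_i)\le\alpha_i+H\gamma. \tag{4}$$

The walk lies in one component of the links of rank at most $j$. Let $\theta_1,\theta_2$ be the numbers that Lemma 3.1(A) supplies for this component. For each $\theta\in\{\theta_1,\theta_2\}$, call an index $i$

- *low* if $\alpha_i<\theta-H\gamma$,
- *high* if $\alpha_i>\theta$, and
- *near* otherwise.

By (4), each of the two classifications changes at most twice along the walk. The walk thus consists of at most five *runs* on which both classifications are constant, joined by single edges.

If a run is near some $\theta$, its labels lie in $[\theta-H\gamma,\theta+H\gamma]$. One of the window sweeps then includes all its edges.

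Otherwise, for each $\theta$, the labels of the run are all less than $\theta$ or all greater than $\theta$. No link of the run spans $\theta_1$ or $\theta_2$, so none has rank $j$. The guided sweep then includes all its edges.

In either case, suppose $x(v_i)\ge z_i$ holds at the first node of the run when a repetition begins. After the three sweeps it holds throughout the run. After the simultaneous relaxation it holds at the first node of the next run. Five repetitions therefore give $x(v)\ge z_q$. ∎

### 3.3. The Procedure ALLSCALES

Running SEARCH at every scale could make a node speak in $\Theta(B)$ searches. However, a node that has found a large decrease knows that its error is large. It can then leave all the searches meant for much smaller errors.

The procedure ALLSCALES first calls RANK. Each node keeps a *gain* $g(v)$, which is initially $0$. Let $J=\lceil\log|\Gamma|\rceil$. For $i=0,\dots,J$, do the following.

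1. In each region, choose a fresh random *batch* of scales, containing each scale with probability $p_i=2^{i-J}$.
2. Run SEARCH$(\gamma)$ simultaneously for all $\gamma$ in the batch, tagging announcements with their scale. Node $v$ is retired at scale $\gamma$ if $g(v)>H\gamma$.
3. Raise $g(v)$ to the largest value $\gamma x_b(v)$ found, if that is larger.

Searches in different regions do not interact. The choices within a batch are $\Theta(\log n)$-wise independent, which suffices for the Chernoff bounds below [20]. A batch is thus described by $O(\log n)$ words, which the root of the region sends down its tree. The last batch contains every scale.

**LEMMA 3.6.** *ALLSCALES takes $O(K\log^5 n)$ steps, and with high probability each node announces $O(\log^4 n)$ words. It always returns $g\le e$.*

*Moreover, let $u_0\cdots u_q$ be a fixed subpath of a target path, with $q\le K$. Suppose its errors are at most $U$, where $U/H\in\Gamma$. Then, with probability at least $1/2$,*
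$$e(u_q)-g(u_q)\le e(u_0)+U/4. \tag{5}$$

*Proof.* The number of steps follows from Lemmas 3.1 and 3.5. Proposition 3.2 gives $g\le e$.

In particular, no node of the subpath is ever retired at scale $\gamma=U/H$. With probability at least $1/2$ none of its links is discarded. Lemma 3.3, applied to the last batch, then gives (5).

To bound the announcements, fix the ranking and a node $v$. Let $S_i$ be the set of scales whose search would give $x_b(v)>0$ if it were run with the retirements in force at the start of batch $i$. This set is determined before batch $i$ is chosen. Gains only grow, so Proposition 3.2 implies $S_{i+1}\subseteq S_i$.

Let $t=\lceil C\log n/p_i\rceil$ for a large constant $C$. If $|S_i|<t$, then $|S_{i+1}|<t$. Otherwise, with high probability, batch $i$ contains one of the $t$ largest scales of $S_i$, say $\gamma$. Afterwards $g(v)\ge\gamma$, so $v$ is retired at all scales below $\gamma/H$. In both cases,
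$$|S_{i+1}|\le t+\log H=O(\log n/p_{i+1}).$$
Also $|S_0|\le1/p_0$.

With high probability, therefore, each batch $i$ contains only $O(\log n)$ scales of $S_i$. By Lemma 3.5, these are the only searches in which $v$ speaks. Over all batches it announces $O(b\log^2 n)$ words. ∎

## 4. COMPUTING EXACT SHORTEST PATHS

### 4.1. Exact Limited Search

*Proof of Theorem 2.1.* By Lemma 2.2 we may assume $B\le k$. We run $3B+1$ phases. In each phase we call ALLSCALES independently $O(\log n)$ times on the same labels. Each node then lowers its label by the largest gain it found.

This decrease has the form $\gamma x$ with $\gamma\in\Gamma$ and $x\le H$ an integer, so it can be announced in $O(1)$ words. Labels remain multiples of $\gamma_0$, and errors remain nonnegative.

We claim that, with high probability, every target path $v_0v_1\cdots$ satisfies
$$e(v_i)\le M\cdot4^{\lceil i/K\rceil}\cdot2^{-t}\qquad\text{after }t\text{ phases}. \tag{6}$$
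This is clear if $t=0$ or $i=0$. Suppose it holds for some $t\le3B$. Let $i\ge1$, and put
$$h=\lceil i/K\rceil\le B,\qquad U=M4^h2^{-t}.$$
Then $U/H\in\Gamma$. The subpath from $v_{(h-1)K}$ to $v_i$ has size at most $K$. Its errors are at most $U$, and the error of its first node is at most $U/4$.

With high probability, one of the calls to ALLSCALES satisfies (5) for this subpath. The new error of $v_i$ is then at most $U/2$. There are only polynomially many subpaths and phases to consider, so (6) follows.

After $3B+1$ phases, every error on a target path is at most $1/2$. Rounding the labels down gives the required output.

Each phase takes $O(K\log^6 n)$ steps and $O(\log^6 n)$ bits per node. Since $BK\le2k$, the totals are as stated. ∎

### 4.2. Many Sources

*Proof of Theorem 1.1.* Each source chooses an independent uniform delay in $\{1,\dots,\sigma\}$. The source-detection algorithm of Lenzen and Peleg [15] lets every node learn, in $O(\sigma+k)$ rounds, all sources within $k$ links of it. We attach each source's delay to its name. In $O(\sigma)$ further rounds, neighbors exchange their lists.

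For each source $s$, apply Theorem 2.1 to the subgraph induced by the nodes within $k$ links of $s$. This subgraph contains every path from $s$ of size at most $k$, and its distances are no smaller than those of $G$. We interpret an output of $M$ as infinity.

Run all these searches together, starting each after its delay and tagging each word with its source. This takes $\sigma+\tilde O(k)$ steps.

The execution of a search does not depend on the delays. Fix executions in which each node announces at most $Q=\tilde O(B)$ bits per search; this bound holds with high probability. Consider one node and one step of the combined schedule. The contributions of the different searches are independent. Each lies in $[0,Q]$ and has expectation at most $Q/\sigma$.

By a Chernoff bound, their sum is $O(Q\log n)$ with high probability. Every step can therefore be carried out in $\tilde O(1)$ rounds. ∎

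### 4.3. Removing the Limit

We now apply the sampling method of Ullman and Yannakakis twice. In this section all distances and estimates are capped at $M$. Capped distances still obey the triangle inequality, and every finite distance in $G$ is less than $M$.

We need one standard tool. Using a breadth-first tree of the network, any $z$ words can be made known to all nodes in $\tilde O(D+zw/B)$ rounds. To do so, assign the words at random to $\max\{1,\lfloor B/w\rfloor\}$ streams, and pipeline every stream up and down the tree at one word per round. Completion can be detected in $O(D)$ rounds. The tree also lets the nodes learn $\sigma$, and $D$ to within a factor of two.

*Proof of Theorem 1.2.* Let $S$ be the set of sources, and put
$$t=\max\{\sigma,\lceil\sqrt D\rceil\},\qquad N=\sqrt{n/t}.$$
Let $X$ contain each node independently with probability $p=N/n$. Let $Y$ contain each node of $X$ independently with probability $q=\min\{1,t/N\}$. With high probability, $|X|=\tilde O(N)$ and $|S\cup Y|=\tilde O(t)$. Make these sets known to all nodes.

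For a large constant $C$, let
$$k=\min\{n,\lceil C\log n/p\rceil\},\qquad k'=\min\{n,\lceil C\log n/q\rceil\}.$$

First, apply Theorem 1.1 with sources $S\cup X$ and limit $k$. Call the resulting estimates $d$. This takes $\tilde O(\sigma+N+n/N)=\tilde O(\sqrt{nt})$ rounds.

Second, for each $u\in S\cup Y$, form the complete auxiliary digraph on $X\cup\{u\}$ with edge lengths $d$. Each of its nodes knows the lengths of its incoming edges. Apply Theorem 2.1 to this graph with source $u$ and limit $k'$, and call the results $d'(u,\cdot)$.

We run these searches in lockstep and deliver every announcement to the whole network. Each word is tagged with its sender, its search, and its position in the announcement, which adds $O(w)$ bits. There are $\tilde O(k')$ steps, and $\tilde O(tNB)$ bits are announced in all. Since $D\le t^2$, the number of rounds is
$$\tilde O(k'D+tN)=\tilde O(D+ND/t+tN)=\tilde O(D+\sqrt{nt}).$$
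Within the same bound, make all the values $d'$ known to every node.

Third, each node $v$ forms a graph locally. It has an edge $ux$ of length $d'(u,x)$ for every $u\in S\cup Y$ and $x\in X$. It also has an edge $uv$ of length $d(u,v)$ for every $u\in S\cup X$. Node $v$ outputs its distance in this graph from each source, reporting infinity for values of $M$ or more.

No edge of this local graph underestimates a capped distance. Hence no output is too small.

For the converse, fix in advance one simple shortest path for each reachable pair $(s,v)$. With high probability, the nodes of $X$ divide each such path into pieces of size at most $k$. The estimates $d$ are exact on these pieces.

Now list $s$ followed by the nodes of $X$ on the path. With high probability, the nodes of $Y$ divide this list into pieces of at most $k'$ auxiliary edges. Each piece starts at some $u\in S\cup Y$. Its length is a true distance in $G$, so it is a shortest path in the auxiliary graph of $u$. Thus $d'$ is exact on it.

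These pieces, followed by the last edge to $v$, form a path of length $\operatorname{dist}(s,v)$ in the local graph. The output is therefore exact. Finally, $\sqrt{nt}=O(\sqrt{n\sigma}+\sqrt n\,D^{1/4})$. ∎

## 5. CONCLUSION

We have shown that, when a message can hold one distance, exact limited search with nonnegative integer lengths costs no more rounds than unweighted limited search, up to powers of $\log n$. This extends the method of Ullman and Yannakakis to lengths of any magnitude in the distributed setting.

Our algorithm is randomized and inspects the bits of its labels. It therefore does not settle the corresponding question for real lengths that can only be added and compared, nor the question about closed semirings raised in [13, 21]. It also remains open whether the term $\sqrt n\,D^{1/4}$ in Theorem 1.2 can be lowered to match the best single-source bounds for small lengths.
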